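# The Accuracy Limits of Pixel Search and Convex Hull Methods for Blind Hyperspectral Unmixing in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HyperCSI algorithm of Lin, Chi, Wang and Chan estimates $N$ endmembers by searching an image of $L$ pixels for about $N^2$ active pixels. It is asymptotically exact without noise, and it handles noise by shrinking its simplex. We determine how accurate any method of this kind can be. Consider white Gaussian noise and Dirichlet abundances, with fixed dimensions, $N\ge3$, and unknown parameters in a fixed compact, nondegenerate set. For algorithms that use the sample mean, the sample covariance and $K$ arbitrary adaptive pixel searches, the optimal worst-case error has order $(K\log(eL/K))^{-1/2}$ throughout $2N(N-1)\le K\le L$. For algorithms that use those moments and the convex hull of the dimension-reduced pixels, it has order $(\log L)^{-N/4}$. The latter class includes Craig's and Winter's simplices with any correction computed from the same information. Without the sample moments, we also prove an explicit finite-sample lower bound for arbitrary abundances, and give an example in which its constant is asymptotically attained.

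## I. Introduction

Blind hyperspectral unmixing (HU) recovers the spectra of the materials in a scene, called endmembers, from pixels that mix them. Many HU criteria depend only on the convex hull of the data. Examples are Craig's minimum-volume enclosing simplex [2], Winter's maximum-volume inscribed simplex [3], and the maximum-volume inscribed ellipsoid [4]. Under suitable purity conditions, Craig's criterion is exact without noise [5], and a relaxed version is stable under small bounded noise [6].

HyperCSI [1] avoids volume computations. It selects $N(N-1)$ active pixels by maximizing inner products and builds the facets of a simplex from them. Theorem 2 of [1] states that the result is exact as $L\to\infty$ for noiseless Dirichlet data. Since noise inflates the data cloud, HyperCSI then contracts its simplex by an empirically chosen factor.

Existing statistical theory does not say how far this approach can be improved. Lower bounds for noisy simplex estimation [7], [8] concern unrestricted estimators. At a fixed noise level they give the order $L^{-1/2}$, which is the usual rate of moment methods [9]. Estimators based on extreme observations have much weaker guarantees. Following Goldenshluger and Tsybakov [10], Brunel, Klusowski and Yang [11] debias the support function of the sample and obtain error $O(\log\log L/\sqrt{\log L})$ for uniform distributions on convex bodies. Their logarithmic lower bound uses oscillating boundaries, so it does not apply to simplices.

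We therefore ask: *How accurately can noisy data be unmixed by searching for a limited number of pixels, if both the searches and the final correction are chosen optimally?*

For Dirichlet abundances and Gaussian noise, with dimensions and parameter ranges fixed, we give matching upper and lower bounds. In the worst case, an error $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-2}))$ pixels for any method with HyperCSI's search budget. It requires $\exp(\Omega(\varepsilon^{-4/N}))$ pixels for any hull-based method. Both exponents are attained. In particular, for simplices, our hull-based estimator improves the rate in [11] for every $N\ge3$.

Our information bound adapts an argument from estimation under communication constraints [12]. There the cost is counted in bits, whereas a pixel search returns an exact vector. The informativeness of a Gaussian maximum was exploited for correlation estimation in [13]. Two auxiliary hull estimates extend orders known for purely Gaussian samples [14], [15].

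Section II gives the model. Section III presents the accuracy limits, Section IV develops an algorithm attaining them, and Section V concludes. Longer proofs are in the Appendix.

*Notation.* We write $d=N-1$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Positive constants $c,C$ may change between lines and never depend on $K$ or $L$.

## II. Signal Model and Pixel Search

### A. Signal Model and Dimension Reduction

The pixels are
$$x[n]=As[n]+\sigma\xi[n]\in\mathbb R^M,\qquad n=1,\dots,L, \tag{1}$$
where $A=[a_1\cdots a_N]$. The $\xi[n]$ are i.i.d. standard Gaussian vectors, independent of the abundances $s[n]$. Our assumptions follow [1].

- **(A1)** The entries of $s[n]$ are nonnegative.
- **(A2)** The entries of $s[n]$ sum to one.
- **(A3)** $M\ge N\ge3$, and $A$ is nonnegative with full column rank.
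- **(A4)** The $s[n]$ are i.i.d. Dirichlet with parameter $\gamma\succ0$.

Under (A1)–(A4), the unknown $\theta=(A,\gamma,\sigma)$ lies in a known compact set $\Theta$ with nonempty interior. Every point of $\Theta$ satisfies (A3), $\gamma\succ0$ and $\sigma>0$. Constants may depend on $\Theta$, and hence on $M$ and $N$. The error $\operatorname{err}(\hat A,A)$ is the minimum of $\|\hat A-A\|$ over column permutations.

The sample mean $\bar x$ and covariance $\hat\Sigma$ are equivalent to
$$Z=\sum_n\big(x[n],\,x[n]x[n]^T\big)\in\mathbb R^\nu,\qquad \nu=M+M(M+1)/2 .$$
Let $\mathbf C$ contain $d$ leading orthonormal eigenvectors of $\hat\Sigma$. The dimension-reduced (DR) pixels and endmembers are $\tilde x[n]=\mathbf C^T(x[n]-\bar x)$ and $\alpha_i=\mathbf C^T(a_i-\bar x)$.

We will often consider a vector $a+\sigma\xi$, where $\|a\|\le\rho$ and $\xi$ is an independent standard Gaussian. For a unit vector $w$, let $F$ and $f$ be the upper tail and density of $w^T(a+\sigma\xi)$, and let $Q(w,p)=F^{-1}(p)$. Boundedness of $a$ and the inequality $\varphi(t)\ge t\bar\Phi(t)$ give
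$$|Q(w,p)-\sigma\bar\Phi^{-1}(p)|\le\rho,\qquad \frac{f(t)}{F(t)}\ge\frac{t-\rho}{\sigma^2}. \tag{2}$$

### B. Search-Based and Hull-Based Algorithms

A *pixel search* specifies scores $g_n:\mathbb R^M\to[-\infty,\infty)$. It returns the index and value of the pixel maximizing $g_n(x[n])$ among those not yet returned, with ties broken by index. The scores may depend on all earlier answers. A search can therefore be confined to any spectral region or spatial window. A maximum over all pixels costs one search and a comparison with earlier answers.

We study three classes. All maps are measurable, and independent randomization and unlimited computation are allowed.

- A *plain $K$-search algorithm* sees the image only through at most $K$ searches.
- A *$K$-search algorithm* also receives the exact value of $Z$ in advance.
- A *hull-based algorithm* receives $Z$ and $\operatorname{conv}\{\tilde x[1],\dots,\tilde x[L]\}$.

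The endmember stage of HyperCSI is a $K$-search algorithm with $K=N^2+2N$. It uses $2N$ searches for its purest pixels, $N(N-1)$ for its active pixels, and $N$ for its hyperplane offsets. The criteria in [2]–[4], applied to the DR data, are hull-based.

By adding idle searches, we may assume that exactly $K$ are made. The *transcript* $\tau=(S,x_S)$ consists of the returned indices and their values.

**Fact 1.** *For a deterministic plain algorithm and any $(S,x_S)$ with $|S|=K$, there are sets $\mathcal D_n$, $n\notin S$, with the following property. An image with values $x_S$ on $S$ has transcript $(S,x_S)$ if and only if $x[n]\in\mathcal D_n$ for all $n\notin S$.*

To see this, run the algorithm with only the pixels of $S$ competing. This determines every score and the order of the answers. Let $\mathcal D_n$ be the set of values with which pixel $n$ would lose all $K$ searches, and use induction on the searches.

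Consequently, if the pixels are independent with laws $P_n$, they remain independent given $\tau$. An unreturned pixel then has law $P_n(\cdot\mid\mathcal D_n)$.

## III. Accuracy Limits

### A. The Information in $K$ Searches

Define
$$\ell=\log(L/K),\qquad J=K\big(M+2+2\sqrt{M\ell}+2\ell\big).$$
For fixed abundances, the gradient of the log-likelihood with respect to $A$ is $\Xi/\sigma$, where $\Xi=\sum_n\xi[n]s[n]^T$.

**Proposition 1.** *For fixed abundances satisfying (A1)–(A2), every deterministic plain $K$-search algorithm satisfies $\mathbb E\|\mathbb E[\Xi\mid\tau]\|^2\le J$.*

*Proof:* Put $m_n=\mathbb E[\xi[n]\mid\tau]$. For $n\ne n'$, conditional independence gives $\mathbb E[m_n^Tm_{n'}]=\mathbb E[\xi[n]^T\xi[n']]=0$. Since $\|s[n]\|\le1$, it suffices to bound $\sum_n\mathbb E\|m_n\|^2$.

For returned pixels, $m_n=\xi[n]$. For $0<\lambda<1/2$, Jensen's inequality gives
$$\exp\Big(\frac\lambda K\,\mathbb E\sum_{n\in S}(\|\xi[n]\|^2-M)\Big)\le\frac LK\,\mathbb Ee^{\lambda(\|\xi[1]\|^2-M)}\le\exp\Big(\ell+\frac{M\lambda^2}{1-2\lambda}\Big).$$
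Optimizing $\lambda$ bounds their contribution by $K(M+2\sqrt{M\ell}+2\ell)$.

For an unreturned pixel, Jensen's inequality gives
$$e^{\|m_n\|^2}\le\mathbb E[e^{m_n^T\xi[n]}\mid\tau]\le e^{\|m_n\|^2/2}/P_n(\mathcal D_n),$$
so $\|m_n\|^2\le-2\log P_n(\mathcal D_n)$. It remains to prove
$$\mathbb E\Big[-\log\prod_{n\notin S}P_n(\mathcal D_n)\Big]\le K. \tag{3}$$

Let $\mathcal D_n^j$ be the sets of Fact 1 after $j$ searches. Let $R_j$ be the product of $P_n(\mathcal D^j_n)/P_n(\mathcal D^{j-1}_n)$ over the pixels still unreturned at that time.

Condition on the first $j-1$ answers, and order the pairs (score, index) as search $j$ does. Let $W$ be the winning pair and $H$ its distribution function. Then $H(W)$ equals $R_j$ times one further probability, belonging to the winning index. Hence $R_j\ge H(W)$. Since $\Pr\{H(W)\le t\}\le t$, we obtain $\mathbb E[-\log R_j]\le1$. The product in (3) is at least $\prod_jR_j$, which proves (3). ∎

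**Theorem 1.** *Let $M,N\ge1$, $1\le K\le L$ and $\sigma>0$. Let the abundances satisfy (A1)–(A2) and have any joint law not depending on $A$. Let $A$ range over a box of half-width $r$ in each entry. Every plain $K$-search algorithm, even one given $\sigma$ and all the abundances, satisfies*
$$\sup_A\mathbb E\|\hat A-A\|^2\ge\frac{\sigma^2M^2N^2}{J+\pi^2\sigma^2MN/r^2}. \tag{4}$$

*Proof:* We use the van Trees argument [16]. Condition on the abundances and the algorithm's randomness, and project $\hat A$ onto the box. Give the entries of $A$ independent squared-cosine priors, each with Fisher information $\pi^2/r^2$. If $\Pi$ is their joint density, integration by parts gives
$$MN=\mathbb E\big\langle\hat A-A,\ \nabla\log\Pi(A)+\mathbb E[\Xi\mid A,\tau]/\sigma\big\rangle .$$
The two summands in the second argument are orthogonal because $\mathbb E[\Xi\mid A]=0$. The Cauchy–Schwarz inequality and Proposition 1 give (4) for the Bayes risk, and hence for the supremum. ∎

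### B. The Effect of the Sample Moments

Fact 1 fails when the searches depend on $Z$, because $Z$ depends on every pixel. For a deterministic $z$, let $\tau_z$ be the transcript obtained by giving the algorithm $z$ in place of $Z$. This *frozen* algorithm is plain. The next proposition transfers bounds from frozen algorithms to the actual one.

**Proposition 2.** *Assume (A1)–(A4), $K\le L/2$, and $L$ sufficiently large. Let $\mathcal B$ be the ball of radius $R\sqrt L$ about $\mathbb EZ$. For every $K$-search algorithm and measurable set $\mathcal E$,*
$$\Pr\{(Z,\tau_Z)\in\mathcal E\}\le\frac C{R^2}+CR^\nu\Big(\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}\Pr\{(z,\tau_z)\in\mathcal E\}\,dz+\frac{L^{\nu/2}}{2^L}\Big), \tag{5}$$
*where $C$ depends only on $\Theta$. Any random seed is included in the transcript.*

The proof is in Appendix A.

### C. Optimal Rates

We call $\epsilon$ a *lower rate* for a class if, for each $\delta\in(0,1)$, there are $c,L_0$ depending only on $(\Theta,\delta)$ such that every algorithm in the class satisfies
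$$\sup_{\theta\in\Theta}\Pr\nolimits_\theta\{\operatorname{err}(\hat A,A)\ge c\epsilon\}\ge1-\delta\qquad(L\ge L_0).$$
An algorithm *attains* $\epsilon$ if, for each $\delta$, there are $C,L_0$ depending only on $(\Theta,\delta)$ such that
$$\inf_{\theta\in\Theta}\Pr\nolimits_\theta\{\operatorname{err}(\hat A,A)\le C\epsilon\}\ge1-\delta\qquad(L\ge L_0).$$

**Theorem 2.** *Under (A1)–(A4), for all $1\le K\le L$,*
$$\epsilon=\big(K\log(eL/K)\big)^{-1/2}$$
*is a lower rate for $K$-search algorithms. If $K\ge2N(N-1)$, a $K$-search algorithm attains it.*

For hull-based algorithms we need two geometric estimates, proved in Appendix B.

**Proposition 3.** *Take $L$ i.i.d. copies of $a+\sigma\xi\in\mathbb R^d$ as in (2), with $d\ge2$. Let their convex hull have $V$ vertices and support function $h$. For large $L$ and any function $|\psi|\le1$ on the unit sphere,*
$$\mathbb EV\le C(\log L)^{(d-1)/2},\qquad \operatorname{Var}\int\psi(w)h(w)\,dw\le C(\log L)^{-(d+1)/2}.$$
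*The bounds are uniform for bounded $\rho$ and for $\sigma$ in a compact subset of $(0,\infty)$.*

The first estimate bounds the number of searches needed to find the hull. The second bounds the fluctuation that remains after averaging over directions. They lead to the same exponent.

**Theorem 3.** *Under (A1)–(A4), $\epsilon=(\log L)^{-N/4}$ is a lower rate for hull-based algorithms, and a hull-based algorithm attains it.*

The lower bounds of Theorems 2 and 3 are proved in Appendix C, and the upper bounds in Appendix F.

**Remark 1.** At HyperCSI's search budget, no choice of regions, scores or shrinkage improves on the order $(\log L)^{-1/2}$. Reaching the order $L^{-1/2}$ requires a number of searches proportional to $L$.

**Remark 2.** The logarithmic limits do not apply to methods that aggregate other statistics over all pixels, such as soft enclosure penalties or third moments.

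## IV. An Algorithm Attaining the Limits

The algorithm first locates the endmembers roughly. It then measures how far the data extend in directions that single out each endmember, and removes the displacement caused by noise. Far in the tail, this displacement depends only weakly on the unknown simplex, so it can be removed by a contraction.

### A. Pilot Estimation

Let $\hat\sigma^2$ be the average of the $M-d$ smallest eigenvalues of $\hat\Sigma$. As in [11], set
$$\hat h(w)=\max_nw^T\tilde x[n]-\hat\sigma\sqrt{2\log L}\,\|w\|.$$
For $i=1,\dots,N$, do the following.

1. Project a fresh standard Gaussian vector onto the orthogonal complement of $\{\tilde\alpha_j-\tilde\alpha_1:j<i\}$, and normalize it to obtain $w$. If $i>1$, choose its sign so that $w^T\tilde\alpha_1\le0$.
2. Complete $w$ to an orthonormal basis $w,w_2,\dots,w_d$.
3. Define $\tilde\alpha_i$ by the $d$ equations $v^T\tilde\alpha_i=\hat h(v)$, for $v=w$ and $v=w+(\log L)^{-1/4}w_j$, $2\le j\le d$.

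This takes $Nd$ searches and depends only on $Z$ and the hull.

**Proposition 4.** *Assume (A1)–(A4), fix $R$, and freeze $z\in\mathcal B$. Up to permutation, $\tilde\alpha-\alpha\to0$ in probability, uniformly in $\theta$ and $z$.*

The proof is in Appendix D.

### B. Removal of the Noise Displacement

Write $Q(w,p;\beta,\gamma,\sigma)$ for the quantile in (2) when $a=\sum_js_j\beta_j$ and $s$ is Dirichlet with parameter $\gamma$.

**Proposition 5.** *Let $\beta$ be bounded, and let $\gamma\succ0$ and $\sigma>0$ range over compact sets. Fix $\Delta>0$, and suppose that the unit vector $w$ satisfies*
$$w^T(\beta_i-\beta_j)\ge\Delta\quad\text{for all }j\ne i. \tag{6}$$
*There is a bounded function $\omega$, with $\omega(p)\to0$ as $p\to0$, such that uniformly*
$$\|\nabla_{\beta,\gamma}(Q-w^T\beta_i)\|\le\omega(p),\qquad|\partial_\sigma Q|\le C(1+|\bar\Phi^{-1}(p)|).$$

The proof is in Appendix E.

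Fix a finite $\eta$-net of the unit sphere of $\mathbb R^d$. In the cap of radius $\eta$ about each net point, fix $d$ linearly independent unit vectors. For each $i$, select the net point nearest to the inward unit normal of the pilot facet opposite $\tilde\alpha_i$. The algorithm has two versions.

- *Search version.* The measure $\mu_i$ is counting measure on the $d$ vectors in the selected cap. Set $k=\min\{\lfloor K/(Nd)\rfloor-1,\lfloor\varepsilon_0L\rfloor\}$ and $U=k/L$.
- *Hull version.* The measure $\mu_i$ is surface measure on the selected cap. Set $k=1$, and let $U$ be the minimum of $L$ independent uniform variables on $(0,1)$.

Let $t(w)$ be the $k$th largest value of $w^T\tilde x[n]$, and let $G_i=\int ww^Td\mu_i$. Define
$$y_i=G_i^{-1}\!\int w\,t(w)\,d\mu_i,\qquad b_i(\beta,\gamma,\sigma)=G_i^{-1}\!\int w\,\mathbb E_UQ(w,U;\beta,\gamma,\sigma)\,d\mu_i-\beta_i. \tag{7}$$

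To eliminate $\gamma$, let $\pi(\beta)$ be the barycentric coordinates of the origin in the simplex $\beta$. Put
$$\hat\gamma(\beta)=\Big(\frac{\sum_i\pi_i(\beta)\|\beta_i\|^2}{\operatorname{tr}\hat\Sigma-M\hat\sigma^2}-1\Big)\pi(\beta),\qquad\hat b(\beta)=b(\beta,\hat\gamma(\beta),\hat\sigma).$$
Let $\mathcal K$ be the closed ball of radius $r_0$ about $\tilde\alpha$. The estimate solves
$$\hat\alpha=\operatorname{Proj}_{\mathcal K}\big(y-\hat b(\hat\alpha)\big). \tag{8}$$
The small constants $\eta,r_0,\varepsilon_0$ depend only on $\Theta$. If a step is undefined, or (8) has no unique solution, the output is arbitrary.

**Table I. Pseudo-code for both versions**

| Step | Operation |
|---|---|
| 1 | Compute $\bar x$, $\mathbf C$ and $\hat\sigma$ from $Z$. |
| 2 | Compute the pilot $\tilde\alpha$. |
| 3 | Select the measures $\mu_i$ and compute $y$ by (7). |
| 4 | Solve (8) by fixed-point iteration. |
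| 5 | Output $\hat a_i=\mathbf C\hat\alpha_i+\bar x$. |

### C. Complexity and Sharpness of the Constant

The search version uses $Nd(k+1)\le K$ searches. With direct access to the DR pixels, linear-time selection performs Steps 2 and 3 in $O(N^2L)$ operations on the pixels, for every $k$. This is the order reported for HyperCSI. Step 4 does not access the pixels, and we do not analyze its numerical cost.

The same construction shows that the constant in Theorem 1 cannot be improved.

**Proposition 6.** *In Theorem 1, let $M=N-1\ge2$, and let the abundances be i.i.d. Dirichlet, with $\gamma$ and $\sigma$ fixed and known. Take a sufficiently small fixed box centered at the vertex matrix of a regular simplex. If $K\to\infty$ and $K/L\to0$, then over plain $K$-search algorithms,*
$$\inf_{\hat A}\sup_A\mathbb E\|\hat A-A\|^2=(1+o(1))\frac{\sigma^2N^2(N-1)^2}{2K\log(L/K)}.$$

The proof is in Appendix G.

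## V. Conclusions

For Dirichlet abundances and white Gaussian noise, with dimensions and parameter ranges fixed, we have shown the following.

- With $K\ge2N(N-1)$ searches, the optimal error has order $(K\log(eL/K))^{-1/2}$.
- With the DR convex hull, it has order $(\log L)^{-N/4}$.
- Both limits hold even when the exact sample mean and covariance are available.

The explicit bound (4) holds at every image size and noise level. The matching upper bounds are asymptotic, and we make no claim about their performance at practical image sizes.

## Appendix

### A. Proof of Proposition 2

Fix the random seed and put $m=M+2$. The pixel density is at most a constant times the $\mathcal N(0,2\sigma^2I)$ density. For $m$ such Gaussian vectors, the sum and the centered scatter matrix are independent, with bounded Gaussian and Wishart densities. Passing to the uncentered scatter matrix has Jacobian one. Hence the contribution to $Z$ of any $m$ pixels has a density bounded by a constant $B_0$.

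We use the following theorem of Bobkov and Chistyakov [17]: the sum of $j$ independent random vectors in $\mathbb R^\nu$, each with density bounded by $B$, has density bounded by $(e/j)^{\nu/2}B$.

Fix $(S,x_S)$. Let $\mathcal D_n(z)$ be the sets of Fact 1 for the frozen algorithm, and let $p_n(z)$ be their probabilities. Consider the distribution of $Z$ on the event that $x[n]\in\mathcal D_n(Z)$ for all $n\notin S$.

Partition the unreturned indices into blocks $I_1,I_2$ of size at least $m$. Let $f_b$ be the density of the contribution of block $b$ to $Z$. Define $f_b^z(v)$ as $f_b(v)$ times the conditional probability, given that this contribution is $v$, that every pixel of the block lies in its set $\mathcal D_n(z)$. Thus $\|f^z_b\|_1=\prod_{I_b}p_n(z)$.

Let $z_S$ be the contribution of $x_S$. Conditioning on both block contributions shows that the distribution under consideration has density
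$$g(z)=\int f^z_1(v)f_2^z(z-z_S-v)\,dv\le\|f_1^z\|_\infty\prod_{n\in I_2}p_n(z).$$
There are finitely many partitions, so for almost every $z$ this holds for all of them. We may therefore choose the partition according to $z$.

*Case 1: at least half of the $p_n(z)$ are at least $2^{-8}$.* Form $I_1$ from $\lfloor(L-K)/(2m)\rfloor$ groups of $m$ such indices. Conditioned on its sets, each group has a contribution with density at most $2^{8m}B_0$. The cited theorem gives $\|f^z_1\|_\infty\le CL^{-\nu/2}\prod_{I_1}p_n(z)$.

*Case 2: otherwise.* Take any $m$ indices as $I_1$. At least $L/4-m$ factors in $I_2$ are below $2^{-8}$, so $g(z)\le C4^{-L}$.

In both cases,
$$g(z)\le CL^{-\nu/2}\prod_{n\notin S}p_n(z)+C4^{-L}.$$
Multiply by the indicator of $\mathcal E$, integrate over $z\in\mathcal B$ and the law of $x_S$, and sum over the at most $2^L$ sets $S$. By Fact 1, the first term gives $CL^{-\nu/2}\int_{\mathcal B}\Pr\{(z,\tau_z)\in\mathcal E\}dz$. The second gives at most $C2^{-L}\operatorname{vol}\mathcal B$. Finally, $\operatorname{vol}\mathcal B=CR^\nu L^{\nu/2}$, and Chebyshev's inequality gives $\Pr\{Z\notin\mathcal B\}\le C/R^2$. ∎

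### B. Proof of Proposition 3

Rescale so that $\sigma=1$, and put $u=\sqrt{2\log L}$. The density $p$ of a sample point satisfies $\nabla\log p(x)=-x+\mathbb E[a\mid x]$, so
$$\|\nabla\log p(x)+x\|\le\rho. \tag{9}$$
Write $x=rv$ with $\|v\|=1$, and complete $v$ to an orthonormal frame. Consider the box about $x$ with half-width $1/(1+r)$ along $v$ and half-width one in the other directions. By (9), $\log p$ varies by at most $C$ on this box. Therefore, in this frame,
$$\text{each open orthant with apex }x\text{ has mass at least }cp(x)/(1+r). \tag{10}$$

*Vertices.* If every orthant at $x$ contains a sample point, then $x$ is interior to the hull. Thus
$$\mathbb EV\le2^dL\int p(x)\exp\big(-cLp(x)/(1+r)\big)\,dx.$$
The region $r>2u$ contributes $o(1)$ by the Gaussian tail bound. So does the region $r<u/2$, where $p\ge L^{-1/2}$.

On the remaining part of each ray, put $\zeta=Lp(rv)/u$. By (9), $-d\zeta/dr\ge u\zeta/4$. The radial integral is at most $Cu^{d-1}\int_0^\infty e^{-c\zeta}d\zeta$, which proves the first bound.

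*Variance.* Put $q(w)=Q(w,1/L)$. By (2), $0.9u\le q(w)\le1.1u$. The projected noise has the same law in every direction, so coupling gives $|q(w)-q(v)|\le\rho\|w-v\|$.

Let $h'$ be the support function with the first point $x$ removed. For $0\le t\le u/2$, (2) gives $F(q(w)-t)\ge e^{ut/4}/L$. Hence
$$\Pr\{h'(w)\le q(w)-t\}\le\exp(-e^{ut/4}/2).$$
For fixed $\lambda>0$, the event $h'(w)<q(w)-u/2$ contributes at most $e^{C_\lambda u^2}\exp(-e^{u^2/8}/2)$ to $\mathbb Ee^{2\lambda u(q(w)-h'(w))}$. To see this, bound $h'$ below by one point and apply the tail estimate to the other $L-2$. The expectation is therefore bounded by a constant. Since $t_+\le e^{\lambda ut}/(\lambda u)$,
$$\mathbb E\big[(w^Tx-h'(w))_+^2\mid x\big]^{1/2}\le C_\lambda u^{-1}e^{\lambda u(w^Tx-q(w))}. \tag{11}$$

Let $D=\int(w^Tx-h'(w))_+dw$. Removing $x$ changes $\int\psi h$ by at most $D$. The Efron–Stein inequality [18] thus bounds the variance by $L\,\mathbb ED^2$.

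If $r<u/2$, then (11) with $\lambda=1$ gives $\mathbb E[D^2\mid x]\le CL^{-1.6}$. If $r\ge u/2$, then
$$u(w^Tx-q(w))\le u(r-q(v))-u^2\|w-v\|^2/8+2\rho^2 .$$
Integrating (11) over the sphere and using Minkowski's inequality yields
$$\mathbb E[D^2\mid x]\le C_\lambda u^{-2d}e^{2\lambda u(r-q(v))}. \tag{12}$$

The halfspace $\{x':v^Tx'>q(v)\}$ has mass $1/L$, so (10) gives $p(q(v)v)\le Cu/L$. By (9),
$$Lp(rv)\le\begin{cases}Cu\,e^{1.2u(q(v)-r)},&r\le q(v),\\ Cu\,e^{-0.8u(r-q(v))},&r>q(v).\end{cases}$$
Use (12) with $\lambda=1$ in the first range and $\lambda=1/5$ in the second. We obtain
$$L\,\mathbb ED^2\le CL^{-0.6}+Cu^{1-2d}\iint r^{d-1}e^{-0.4u|r-q(v)|}\,dr\,dv\le Cu^{-(d+1)}.\qquad∎$$

### C. Proof of the Lower Bounds in Theorems 2 and 3

*A family with equal moments.* Take an interior point $(A,\gamma,\sigma)$ of $\Theta$. Let $\bar s$ and $\Sigma_s$ be the Dirichlet mean and covariance. Since $N\ge3$, there are linearly independent vectors $v_1,v_2\perp\bar s$. Set
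$$\Omega=\Sigma_s(v_1v_2^T-v_2v_1^T),\qquad A_t=Ae^{t\Omega}.$$
Then $\Omega\bar s=0$ and $\Omega\Sigma_s+\Sigma_s\Omega^T=0$. All the parameters $(A_t,\gamma,\sigma)$ therefore have the same $\mathbb EZ$, and hence the same ball $\mathcal B$.

The kernel of $\Sigma_s$ is spanned by $\mathbf 1$, which is not orthogonal to $\bar s$. So $\Omega\ne0$, and $A\Omega\ne0$ by (A3). For $t,t'$ in a small interval about zero, the parameters lie in $\Theta$ and $\operatorname{err}(A_t,A_{t'})\ge2c_1|t-t'|$ for some $c_1>0$.

*Plain algorithms.* Let $\mathcal G$ be a set of transcripts. With the abundances and seed fixed, Proposition 1 gives
$$\Big|\frac d{dt}\Pr\nolimits_t(\mathcal G)\Big|=\sigma^{-1}\big|\mathbb E_t[\mathbf 1_{\mathcal G}\langle A_t\Omega,\Xi\rangle]\big|\le C\sqrt J.$$
After averaging, $|\Pr_t(\mathcal G)-\Pr_0(\mathcal G)|\le C|t|\sqrt J$.

For a large integer $m$, set $t_j=j/(m^2\sqrt J)$, $1\le j\le m$. The events $\mathcal G_j=\{\operatorname{err}(\hat A,A_{t_j})<c_1/(m^2\sqrt J)\}$ are disjoint. Hence
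$$\frac1m\sum_j\Pr\nolimits_{t_j}(\mathcal G_j)\le\frac{1+C}m. \tag{13}$$

*Theorem 2.* Suppose $K\le L/2$. Inequality (13) holds for every frozen algorithm. Since $\mathcal B$ is common to all $j$, averaging (5) over $j$ bounds the actual average success probability by
$$CR^{-2}+CR^\nu\big(m^{-1}+L^{\nu/2}2^{-L}\big).$$
Choose $R$, then $m$, then $L_0$ to make this at most $\delta$. The claim follows from $J\le CK\log(eL/K)$.

If $K>L/2$, regard the algorithm as a plain $L$-search algorithm and use (13) directly.

*Theorem 3.* Search first for the DR pixel of largest norm. Then repeatedly search for the DR pixel farthest from the hull of those already returned. An answer at distance zero certifies that the hull is complete.

For frozen $z$, the DR pixels are i.i.d. and almost surely in general position. Every answer before the certificate lies on the boundary of the hull and is therefore a vertex. So $V+1$ searches suffice.

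Take $K=\lceil C_1(\log L)^{(N-2)/2}\rceil$. By Proposition 3 and Markov's inequality, a frozen run lacks a certificate with probability at most $C/C_1$. By (5), choosing $R$ and then $C_1$ makes the actual probability at most $\delta/2$ for large $L$.

Outside this event, any hull-based algorithm agrees with a $K$-search algorithm. Apply Theorem 2 with $\delta/2$, noting that $K\log(eL/K)\le C(\log L)^{N/2}$. ∎

### D. Proof of Proposition 4

For frozen $z\in\mathcal B$, the quantities $\bar x$ and $\hat\Sigma$ are deterministic and within $O(L^{-1/2})$ of their population values. The population covariance has a uniform gap after its $d$th eigenvalue. Standard eigenspace perturbation gives
$$|\hat\sigma-\sigma|+\max_i\|\mathbf C\alpha_i+\bar x-a_i\|=O(L^{-1/2}). \tag{14}$$
The DR pixels are i.i.d. copies of $\sum_is_i\alpha_i+\sigma\xi$, with $\xi$ standard Gaussian in $\mathbb R^d$. For large $L$, the simplex $\alpha$ is uniformly bounded and nondegenerate, and the origin is uniformly interior to it.

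Let $\Gamma$ bound $\sum_i\gamma_i$. The beta marginal of $s_i$ gives
$$\Pr\{s_i\ge1-1/t\}\ge ct^{-\Gamma}\qquad(t\ge2). \tag{15}$$
Put $u=\sqrt{2\log L}$ and $u_\pm=u\pm(\Gamma+d+1)(\log u)/u$. With probability tending to one, all DR noise vectors have norm at most $u_+$.

For each $i$ and unit $w$, a pixel satisfies both $s_i\ge1-1/u$ and $\|\xi-u_-w\|\le1/u$ with probability at least $cu/L$. The probability that no pixel does so is at most $e^{-cu}$. A union bound over a $u^{-2}$-net shows that, with probability tending to one,
$$\sup_{\|w\|=1}\big|\hat h(w)-\max_iw^T\alpha_i\big|\le C(\log u)/u. \tag{16}$$

To prove uniform convergence, it suffices to consider sequences of $(\theta,z)$ along which $\alpha$ converges. Suppose inductively that the previous pilot points converge to distinct vertices.

For $i>1$, the limiting functional $w$ is constant on those vertices. This constant is almost surely negative, because the affine hull of a proper face does not contain the origin. The maximum of $w$ over the simplex is positive, so it occurs at a new vertex. For every $i$, the maximizer is almost surely unique, since the difference of two new vertices is not in the span of the differences of the previous ones.

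For large $L$, all $d$ directions used at this step therefore have the same maximizing vertex. By (16), the linear equations recover it with error $O((\log L)^{1/4}(\log u)/u)=o(1)$. This completes the induction. ∎

### E. Proof of Proposition 5

Write $Y=m(s)+\sigma\xi$, with $m(s)=\sum_js_jw^T\beta_j$ and $\xi$ scalar. Implicit differentiation at $t=Q$ gives
$$\nabla_{\beta_j}Q=w\,\mathbb E[s_j\mid Y=t],\qquad\partial_\sigma Q=\mathbb E[\xi\mid Y=t],$$
$$\partial_{\gamma_j}Q=\frac{F(t)}{f(t)}\big(\mathbb E[\log s_j\mid Y>t]-\mathbb E\log s_j\big).$$
The first derivative has norm at most one. The second is at most $(|t|+\rho)/\sigma$ in absolute value, and (2) gives the stated bound for it.

Let $m^*=\max_jw^T\beta_j$. On the event in (15) for a maximizing index, $m(s)\ge m^*-2\rho/t$. Hence, for large $t$,
$$F(t)\ge ct^{-\Gamma}\bar\Phi\Big(\frac{t-m^*}\sigma\Big),\qquad f(t)\ge ct^{-\Gamma}\varphi\Big(\frac{t-m^*}\sigma\Big). \tag{17}$$
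The law of $s$ given $Y>t$ thus has density at most $Ct^\Gamma$ relative to its Dirichlet law. For a fixed $\kappa>0$ below half of every $\gamma_j$, Jensen's inequality gives
$$\mathbb E[-\log s_j\mid Y>t]\le\kappa^{-1}\log\big(Ct^\Gamma\,\mathbb Es_j^{-\kappa}\big)\le C\log t.$$
By (2), $|\partial_{\gamma_j}Q|\le C(\log t)/t$. This argument did not use (6), so applying it to $-w$ handles $t\to-\infty$. For bounded $t$, the density $f$ is bounded below. Thus $\partial_{\gamma_j}Q$ is bounded everywhere and vanishes as $p\to0$.

Finally, by (6), $1-s_i>t^{-1/2}$ implies $m(s)\le m^*-\Delta t^{-1/2}$. By (17),
$$\Pr\{1-s_i>t^{-1/2}\mid Y=t\}\le Ct^\Gamma e^{-c\sqrt t}.$$
Therefore $\mathbb E[s_i\mid Y=t]\to1$ uniformly, which proves the claim for $\nabla_\beta$. ∎

### F. Proof of the Upper Bounds in Theorems 2 and 3

Freeze $z\in\mathcal B$ and put $u=\sqrt{2\log(L/k)}$. All estimates below are uniform in $\theta$ and $z$. By Proposition 4, after relabeling, $\alpha\in\mathcal K$ with probability tending to one. We work on this event.

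*Contraction.* The altitudes of $\alpha$ are bounded below. For small $\eta$ and $r_0$, condition (6) therefore holds with a fixed $\Delta$ for every $\beta\in\mathcal K$ and every $w$ in the support of $\mu_i$. The matrices $G_i$ belong to a fixed finite family of invertible matrices.

The Dirichlet covariance formula gives
$$\operatorname{tr}\operatorname{Cov}(As)=\frac{\sum_i\bar s_i\|a_i-A\bar s\|^2}{1+\sum_i\gamma_i},\qquad \bar s=\frac{\gamma}{\sum_i\gamma_i}.$$
Together with (14), this yields $\hat\gamma(\alpha)=\gamma+O(L^{-1/2})$. For small $r_0$, the map $\hat\gamma$ is uniformly Lipschitz on $\mathcal K$ and takes values in a fixed compact box of positive vectors.

By Proposition 5, $\hat b$ has Lipschitz constant $\lambda\le C\,\mathbb E\omega(U)$ on $\mathcal K$. This is at most $1/2$ for small $\varepsilon_0$ and large $L$, so (8) has a unique solution. The same proposition gives $\|\hat b(\alpha)-b(\alpha,\gamma,\sigma)\|\le CuL^{-1/2}$. Since projection is nonexpansive,
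$$\|\hat\alpha-\alpha\|\le\frac{\|e\|+CuL^{-1/2}}{1-\lambda},\qquad e_i=G_i^{-1}\!\int w\big[t(w)-\mathbb E_UQ(w,U)\big]d\mu_i, \tag{18}$$
where $Q$ is evaluated at the true parameters. Each $\mu_i$ is chosen from a fixed finite family. By a union bound, it suffices to bound $e_i$ for a deterministic member of that family.

*Search version.* For fixed $w$, we have $t(w)=Q(w,U_{(k)})$, where $U_{(k)}$ is the $k$th smallest of $L$ uniform variables. By Rényi's representation, $-\log U_{(k)}$ has the law of $\sum_{j=k}^LE_j/j$, with independent standard exponentials $E_j$. Its mean is within $1/k$ of $\log(L/k)$, so
$$\mathbb E\log^2(LU_{(k)}/k)\le1/k+2/k^2. \tag{19}$$
In particular, $U_{(k)}\le\sqrt{k/L}$ except with probability $O(1/(ku^4))=o(1)$.

For $p\le\sqrt{k/L}$ and small $\varepsilon_0$, (2) gives $|\partial Q/\partial\log p|=F/f\le C/u$. Thus $\|e\|=O_P(1/(u\sqrt k))$. The term $uL^{-1/2}$ in (18) is $O(1/(u\sqrt k))$ because $u^2\sqrt{k/L}$ is bounded. Finally, $ku^2\ge cK\log(eL/K)$.

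*Hull version.* Here $t=h$ and $\mathbb E_UQ(w,U)=\mathbb Eh(w)$. So $e_i$ is centered, and Proposition 3 gives $\|e\|=O_P((\log L)^{-N/4})$. The other term in (18) is smaller.

*Return to the actual moments.* By (14), the same bounds hold for $\operatorname{err}(\hat A,A)$. The search version uses at most $L/2$ searches if $\varepsilon_0$ is small. The hull version can be run with $\lfloor L/2\rfloor$ searches as in Appendix C, counting a missing certificate as a failure.

Apply (5) to the failure event. First choose $R$ so that $C/R^2\le\delta/3$. Then choose the error constant so that the frozen failure probability is at most $\delta/(3CR^\nu)$ for large $L$. The remaining term of (5) tends to zero. ∎

### G. Proof of Proposition 6

The lower bound follows from (4), since $J=(2+o(1))K\ell$.

At a vertex of a regular simplex, the edge vectors $a_i-a_j$ have Gram matrix proportional to $I+\mathbf 1\mathbf 1^T$. Its positive square root has positive entries. By polar decomposition, there is an orthonormal basis whose vectors all satisfy (6) for some $\Delta>0$. This remains true throughout a small box.

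Let $\mu_i$ be counting measure on this basis, so that $G_i=I$. Use (8) with the box as $\mathcal K$, the known $\gamma$ and $\sigma$, $k=\lfloor K/(Nd)\rfloor$ and $U=k/L$. No pilot or sample moments are needed. Now $\lambda\to0$, and the argument for (18) gives
$$\|\hat A-A\|^2\le(1+o(1))\sum_w\big(t(w)-Q(w,k/L)\big)^2,$$
where the sum runs over the $Nd$ directions.

Fix $\varepsilon\in(0,1)$ and put $p_0=(k/L)^{1-\varepsilon}$. By the Chernoff bound, some direction has $U_{(k)}>p_0$ with probability at most $Nd\,e^{-Lp_0/8}=o(1/(k\ell))$. The error is bounded by the diameter of the box, so this event contributes negligibly.

For $p\le p_0$, (2) gives
$$|\partial Q/\partial\log p|^2\le\frac{(1+o(1))\sigma^2}{2(1-\varepsilon)\ell}.$$
By (19), the risk is at most $(1+o(1))Nd\,\sigma^2/(2(1-\varepsilon)k\ell)$, uniformly over the box. Substitute $k\sim K/(Nd)$ and let $\varepsilon\to0$. ∎
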